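# Nucleation barriers for e-THεO POULA: the sharp accuracy exponent of Langevin dynamics in vector quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the excess risk guarantee of Lim, Neufeld, Sabanis and Zhang for e-THεO POULA can be improved on one of its motivating examples, the quantization of a bounded density on $[0,1]^m$ by $N$ codewords. The dimension $m$ is fixed, the inverse temperature $\beta$ is constant in time, and the regularizer is quadratic and of the size of the target error. The stepsize is polynomially small in $N$, $\beta+\beta^{-1}$ and the time horizon. For relative accuracy $N^{-1/m}\le\delta\le c/\log N$, we construct a source and an initial law for which the algorithm needs a time horizon $\exp(c\delta^{-m})$ at every temperature. The source has two competing crystalline codebooks, and reaching the better one requires a droplet of order $\delta^{-m}$ codewords. The exponent $m$ is optimal. For $CN^{-1/m}\le\delta\le c$, every such source, and every initial law on the cube with density at most $e^{N^2}$, relative accuracy $O(\delta)$ is reached in $N^C\exp(C\delta^{-m}\log(1/\delta))$ iterations.

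## 1. Introduction

Vector quantization replaces a probability distribution by finitely many points. It is used in signal compression, clustering and numerical finance. Given an $\mathbb R^m$-valued random variable $X$, called the source, one looks for a codebook $\theta=(\theta^{(1)},\dots,\theta^{(N)})$ solving

$$\text{minimize}\quad \mathbb R^{mN}\ni\theta\mapsto D(\theta):=\mathbb E\Big[\min_i|X-\theta^{(i)}|^2\Big].\tag{1}$$

The objective is non-convex, and its stochastic gradient jumps whenever the nearest codeword changes. Injecting noise is an old remedy against its local minima [21]. Lim, Neufeld, Sabanis and Zhang [13] list (1) among the applications of their Langevin algorithm e-THεO POULA. For objectives $u$ satisfying their assumptions, they prove that

$$\mathbb E[u(\theta_n^\lambda)]-\inf u\le C_7e^{-C_6\lambda n}+C_8\lambda^{1/4}+C_9/\beta,\tag{2}$$

where $\lambda$ is the stepsize and $\beta$ the inverse temperature. Their rate $C_6$ is exponentially small in $\beta$. In dimension $mN$, the parameter choice of [13, Corollary 4.7] therefore leads to a time horizon $\lambda n$ of at least $\exp(cN^2)$.

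In this paper, we find the horizon that problem (1) actually requires. For fixed $m$, bounded densities, small stepsizes and relative accuracy $CN^{-1/m}\le\delta\le c/\log N$, its worst-case logarithm is $\delta^{-m}$, up to a factor $O(\log(1/\delta))$.

The exponent has the following origin. Measure energy in units of the distortion per codeword. We build a source with two periodic codebooks whose energies differ by order $\delta$ per codeword. A droplet of $s$ codewords of the better codebook inside the worse one gains about $\delta s$ and pays about $s^{1-1/m}$ at its surface. This gives a barrier of order $\delta^{-(m-1)}$. Accuracy $\delta$ also forces a temperature of order at most $\delta$, which supplies the last power. For the converse, we show that no source with bounded density creates a barrier of larger order.

We close with some notation. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $m$ and on the density bound $\Lambda$ introduced below, and further dependence is shown by a subscript. We write $|A|$ for the cardinality of a finite set, $\operatorname{vol}$ for Lebesgue measure, and $a_+=\max\{a,0\}$.

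## 2. e-THεO POULA for vector quantization: Setting and definition

### 2.1. Setting

Let $m\ge1$, $N\ge2$ and $Q=[0,1]^m$, and let $X$ have law $\mu$ on $Q$. For an accuracy $\delta\in(0,1)$, set

$$\tau=N^{-1-2/m},\qquad \eta=\delta\tau,\qquad u(\theta)=D(\theta)+\frac\eta2|\theta|^2 .$$

This is the problem of [13, Remark 2.1(ii)] with $r=0$, in dimension $m$. Let $u^*$ and $D^*$ be the minima of $u$ and $D$. Since $D$ has a minimizer in $Q^N$,

$$D^*\le u^*\le D^*+m\eta N/2,\qquad \eta N=\delta N^{-2/m}.\tag{3}$$

Let $G(\theta,x)\in\mathbb R^{mN}$ have $i$-th block $2(\theta^{(i)}-x)$ if $\theta^{(i)}$ is the codeword nearest to $x$, and zero otherwise. Ties go to the smallest index. Put $H=G+\eta\theta$ and $h(\theta)=\mathbb E[H(\theta,X)]$. Then $h=\nabla u$ wherever the codewords are distinct.

The function $u$ is locally Lipschitz and $h$ has linear growth. Hence the Langevin SDE

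$$\mathrm dZ_t=-h(Z_t)\,\mathrm dt+\sqrt{2/\beta}\,\mathrm dB_t,\qquad Z_0=\theta_0,$$

has a unique weak solution. It is reversible for $\pi\propto e^{-\beta u}$, with Dirichlet form $\mathcal E(f)=\beta^{-1}\int|\nabla f|^2\mathrm d\pi$ and core $C_c^\infty$, see [10]. We denote its generator by $\mathcal L$.

**Remark 2.1.** The theorems of [13] do not literally cover this example. Take $m=1$, $N=2$ and $X$ uniform. The gradient of $D$ at $(\frac12-t,\frac12+t)$ tends to $\pm(\frac14,-\frac14)$ as $t\to0^\pm$. Thus $h$ is discontinuous, and the continuity in average condition [13, Assumption 2] fails. Our proofs do not use that condition.

### 2.2. Algorithm

Fix $\varepsilon\in(0,1)$, and let

$$\psi_\lambda(g)=\frac{g}{1+\sqrt\lambda|g|}\Big(1+\frac{\sqrt\lambda}{\varepsilon+|g|}\Big)$$

act on vectors coordinatewise. In our setting, e-THεO POULA starts at $\theta_0^\lambda=\theta_0$ and reads

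$$\theta_{n+1}^\lambda=\theta_n^\lambda-\lambda H_\lambda(\theta_n^\lambda,X_{n+1})+\sqrt{2\lambda/\beta}\,\xi_{n+1},\qquad H_\lambda=\psi_\lambda(G)+\frac{\eta\theta}{1+\sqrt\lambda}.$$

Here the $X_n$ are copies of $X$, the $\xi_n$ are standard Gaussian, and all of these and $\theta_0$ are independent. Our results are uniform in $\varepsilon$. They also hold, with the same proofs, for stochastic gradient Langevin dynamics, in which $H_\lambda$ is replaced by $H$.

## 3. Non-asymptotic lower and upper bounds for e-THεO POULA

### 3.1. Assumptions

**Assumption 1.** The law $\mu$ is supported in $Q$ and has a density bounded by $\Lambda$.

**Assumption 2.** The law of $\theta_0$ is supported in $Q^N$ and has a density bounded by $e^{N^2}$.

Under Assumption 1, any $N$ balls of radius $cN^{-1/m}$ carry at most half of the mass. Together with a grid codebook, this gives $cN^{-2/m}\le D^*\le CN^{-2/m}$. An excess risk $\delta N^{-2/m}$ is therefore a relative error of order $\delta$. For large $N$, Assumption 2 allows codewords drawn independently from $\mu$.

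### 3.2. Main results

With $C_0=C_0(m,\Lambda)$ from Lemma 5.1, we impose the stepsize restriction

$$\lambda\le\big(N(1+\lambda n)(\beta+\beta^{-1})\big)^{-C_0}.\tag{4}$$

Our main result is a lower bound in which one example works for all temperatures.

**Theorem 3.1.** There is $\Lambda_m$ such that, for every $\Lambda\ge\Lambda_m$ and $K\ge1$, there is $c_*=c_*(m,K)>0$ with the following property. If $N^{-1/m}\le\delta\le c_*/\log N$, then there exist $\mu$ and $\theta_0$ satisfying Assumptions 1 and 2 for which

$$\mathbb E[u(\theta_n^\lambda)]-u^*\ge K\delta N^{-2/m}$$

for all $\beta>0$ and all $\lambda,n$ satisfying (4) and $\lambda n\le\exp(c_*\delta^{-m})$.

The next result shows that the exponent $m$ cannot be raised.

**Theorem 3.2.** There are constants $c,C,C_1>0$, depending only on $m$ and $\Lambda$, with the following property. If $CN^{-1/m}\le\delta\le c$, then there exist $\beta$ and

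$$T\le N^C\exp\big(C\delta^{-m}\log(1/\delta)\big)$$

such that, for all $\mu$ and $\theta_0$ satisfying Assumptions 1 and 2,

$$\mathbb E[u(\theta_n^\lambda)]-u^*\le C_1\delta N^{-2/m}\tag{5}$$

whenever (4) holds and $\lambda n\ge T$. These conditions can be met with $n\le T^C$.

Let $T^*(N,\delta)$ be the infimum of all $T$ with the following property: for every $\mu,\theta_0$ satisfying Assumptions 1 and 2, some $\beta,\lambda,n$ with $\lambda n\le T$ satisfy (4) and (5).

**Corollary 3.3.** If $\Lambda\ge\Lambda_m$ and $CN^{-1/m}\le\delta\le c/\log N$, then

$$c\,\delta^{-m}\le\log T^*(N,\delta)\le C\delta^{-m}\log(1/\delta).$$

In particular, $T^*(N,N^{-\gamma/m})=\exp(N^{\gamma+o(1)})$ for each $\gamma\in(0,1)$.

**Remark 3.4.** Theorem 3.1 limits every estimate of the form (2) that holds for all small $\lambda$. Letting $\lambda\to0$ with $\lambda n=t$ gives

$$C_7e^{-C_6t}+C_9/\beta\ge K\delta N^{-2/m}\qquad\text{for all }t\le\exp(c_*\delta^{-m}).$$

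Whatever its constants, such an estimate cannot certify a smaller error within $\exp(c_*\delta^{-m})$ iterations, for any $\lambda\le1$. We make no claim about the algorithm itself at stepsizes violating (4), or about cooling schedules. The lower bound concerns a particular initial law, namely a small random perturbation of a lattice codebook.

## 4. Comparison to existing literature and our contributions

### 4.1. Related work and discussions

The bound (2) follows the approach of [15], which passes through convergence to the Gibbs measure. Later work has sharpened and extended the stepsize analysis for tamed or discontinuous stochastic gradients, see, e.g., [7, 23]. That a Markov chain can optimize long before it mixes is the theme of [2, 14, 17, 22], and our inequality (9) is an analogue of the restricted Cheeger constant of [22]. To our knowledge, these works do not determine the accuracy exponent for (1). The closest results are the following.

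(i) Local search is an approximation scheme for $k$-means in fixed dimension [6, 9]. The version in [3] exchanges $O(\delta^{-2m})$ centres at a time and uses $(1+O(\delta))N$ centres. These results allow arbitrary finite data sets. We borrow from [3, 4] the idea of screening regions from each other by extra centres. Our upper bound needs an exchange of only $O(\delta^{-m})$ centres, carried out continuously with exactly $N$ centres and with a barrier of surface order.

(ii) For finite data sets, [5] gives an approximation scheme whose logarithmic cost is $\delta^{-(m-1)}$ up to logarithmic factors, with a nearly matching lower bound under the Gap Exponential Time Hypothesis. Theorem 3.1 concerns a particular dynamics, needs no complexity hypothesis, and has the larger exponent $m$.

(iii) Our source adapts the reduction from vertex cover to $k$-means in [1] to a periodic graph in $\mathbb R^m$. The droplet mechanism is classical for Ising and hard-core models [12, 18]. Here the particles move continuously, and their number is conserved.

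Among the auxiliary tools, Lemma A.1 uses Dudley's net argument [8], see also [16]. Lemma A.2 uses the mountain climbing argument [11]. Lemma 5.5 combines the Feynman–Kac bound of [20] with complex interpolation as in [19].

### 4.2. Our contributions

(i) We construct, in every dimension, a source that forces the horizon $\exp(c\delta^{-m})$ at all constant temperatures, under the conditions of Theorem 3.1.

(ii) We prove a matching bound on the energy barriers of (1) for all bounded densities (Proposition 5.4), and deduce that the exponent $m$ is optimal.

## 5. Proofs of main theoretical results

### 5.1. Reduction to the Langevin SDE

**Lemma 5.1.** There is $C_0=C_0(m,\Lambda)$ such that Assumptions 1, 2 and (4) imply

$$|\mathbb E[u(\theta_n^\lambda)]-\mathbb E[u(Z_{\lambda n})]|\le N^{-3}.$$

*Proof.* See Appendix A.1. ∎

In both theorems $N^{-3}\le\eta N$, so it suffices to study $Z$.

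### 5.2. The lower bound

Let $v_0,\dots,v_m$ be the orthogonal projections of the standard basis of $\mathbb R^{m+1}$ onto $\{\sum z_i=0\}\cong\mathbb R^m$. Then $\sum v_i=0$ and $|v_i|^2=m/(m+1)$. Let $e_1,\dots,e_m$ be the standard basis of $\mathbb Z^m$, and put $e_0=0$.

For each index $k\in\mathbb Z^m$, define the *even vertex* $a_k=\sum_{i=1}^m k_i(v_i-v_0)$ and the *odd vertex* $a_k+v_0$. For $0\le i\le m$, the edge $(k,i)$ joins $a_k$ to $a_k+v_i$, which is the odd vertex of index $k+e_i$. For $m=1,2,3$, this bipartite graph is the line, the honeycomb and the diamond lattice. On the edge $(k,i)$ place the ball

$$\mathsf B_{k,i}=B\big(a_k+(\tfrac12+\kappa)v_i,\ \varrho\big).$$

The shift $\kappa\ge0$ favours the odd vertices.

Let $V$ consist of the first $N$ points of $\{1,\dots,\lceil N^{1/m}\rceil\}^m$ in lexicographic order. Keep only the edges with $k\in V$. For $y\in\mathbb R^{mN}$, put

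$$\mathcal D(y)=\sum_{k\in V}\sum_{i=0}^m\frac1{\operatorname{vol}\mathsf B_{k,i}}\int_{\mathsf B_{k,i}}\min_l|x-y^{(l)}|^2\,\mathrm dx .$$

A *seat* is a closed ball of radius $r_0$ about a vertex all of whose $m+1$ edges are kept. A codeword is *perfect* if it lies in a seat and no other codeword lies in that seat or in the seat of an adjacent vertex. For a codebook $y$, we use the following notation:

- $P$ and $S$ are the index sets of the even and odd vertices that carry perfect codewords;
- $j=N-|P|-|S|$ is the number of imperfect codewords;
- $E$ is the sum of the squared distances from the perfect codewords to their vertices.

Let $\mathcal A$ be the set of codebooks with one codeword in each even seat.

**Lemma 5.2.** There are $\varrho,r_0,\kappa_0,c_1>0$, depending only on $m$, such that the following holds for $\kappa\le\kappa_0$. The balls $\mathsf B_{k,i}$ are disjoint, and distinct seats are at distance at least $r_0$. For a number $\mathcal D_{\mathcal A}$ independent of $y$,

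$$\mathcal D(y)\ge\mathcal D_{\mathcal A}-2m\kappa|S|+c_1j+(m+1)E,\tag{6}$$

with equality on $\mathcal A$. Moreover, $\min\mathcal D\le\mathcal D_{\mathcal A}-2m\kappa N+CN^{1-1/m}$.

**Lemma 5.3.** If $S\ne\emptyset$, then $j\ge|S|^{1-1/m}$. For a given $j$, at most $(2N)^{3j}$ pairs $(P,S)$ occur.

*Proofs.* See Appendix A.2. ∎

***Proof of Theorem 3.1.*** In this proof, $c$ and $C$ depend only on $m$. Put $\kappa=M\delta$. We first choose $M\ge1$ large in terms of $m,K$, and then $c_*$ small in terms of $m,K,M$. The second choice makes $N$ large, $\kappa$ small, and $1/\kappa$ larger than any prescribed multiple of $\log N$.

Rescale by $\theta^{(i)}=(\frac12,\dots,\frac12)+\ell_0y^{(i)}$, with $\ell_0=cN^{-1/m}$ so small that all kept balls and all seats lie in $Q$. Let $\mu$ be uniform on the rescaled balls. Its density on them is a constant $\Lambda_m$. Set

$$\tau_0=\frac{\ell_0^2}{(m+1)N}=c\tau,\qquad b=\beta\tau_0 .$$

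Then $u=\tau_0U$ and $\pi\propto e^{-bU}$, where $U=\mathcal D(y)+c'\delta|\theta|^2$ and $c'>0$ depends only on $m$. All volumes below are taken in the variable $y$.

Let $\theta_0$ be uniform on the set $\mathcal I\subset\mathcal A$ where every codeword is within $\sqrt\kappa\le r_0/4$ of its vertex. Then $\operatorname{vol}\mathcal I=N!\,(c\kappa^{m/2})^N$, and Assumption 2 holds.

Let $\mathcal G=\{u\le u^*+4K\eta N\}$. By Lemma 5.1, it suffices to prove that $\mathbb P(Z_t\in\mathcal G)\le1/2$ for $t\le\exp(c_*\delta^{-m})$. By (3), Lemma 5.2 and $\delta\ge N^{-1/m}$,

$$\kappa(N-|S|)+j+E+\delta|\theta|^2\le C_K\delta N\qquad\text{on }\mathcal G.\tag{7}$$

In particular, $|S|\ge N/2$ on $\mathcal G$ once $M\ge 2C_K$.

*Step 1: high temperature, $b\le1/\kappa$.* We bound the volume of $\mathcal G$. There are at most $4^N$ choices of $(P,S)$ and at most $N!$ labellings. By (7), the displacements of the perfect codewords lie in a ball of $\mathbb R^{m(N-j)}$ of volume at most $(C_K\delta)^{m(N-j)/2}$. Each remaining codeword lies in a ball of volume at most $C_KN^{m/2+1}$. Since $\delta^{-m}\le N$ and $j\log N\le C_KN$, we obtain

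$$\operatorname{vol}\mathcal G\le N!\,(C_K\delta^{m/2})^N .$$

By (6) and its equality case, $\max_{\mathcal I}U-\min U\le C\kappa N$. The supremum of the density of $Z_t$ with respect to $\pi$ does not increase in time. Hence, for all $t$,

$$\mathbb P(Z_t\in\mathcal G)\le e^{Cb\kappa N}\frac{\operatorname{vol}\mathcal G}{\operatorname{vol}\mathcal I}\le(C_KM^{-m/2})^N\le\tfrac12,$$

provided $M$ is large. This fixes $M$.

*Step 2: low temperature, relaxation inside $\mathcal A$.* From now on $b>1/\kappa$, so $b$ exceeds a large multiple of $\log N$. The function $u$ is quadratic on each component of $\mathcal A$. Until it leaves its component, $Z$ therefore agrees with an Ornstein–Uhlenbeck process of rate $2/N+\eta\le3/N$. In the variable $y$, the stationary variance of this process is of order $1/b$ per coordinate. The stationary mean of each codeword is within $C\delta N^{-1/m}\le r_0/4$ of its vertex.

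Put $t_1=Nb$. Apply the Gaussian maximal inequality on $O(b)$ time intervals of length $N$. It bounds the probability of leaving $\mathcal A$ before $t_1$ by $CNbe^{-cb}$. Since $\mathcal A\cap\mathcal G=\emptyset$, this settles $t\le t_1$.

At time $t_1$, the Ornstein–Uhlenbeck process is within $C\sqrt{Nb}\,e^{-2b}$ of its stationary law in total variation. That law gives mass at least $1-CNe^{-cb}$ to the component, on which it is proportional to $\pi$. All components are equally likely at time $0$. Thus the law of $Z_{t_1}$ is within $1/4$ of $\pi(\cdot\mid\mathcal A)$ in total variation.

*Step 3: the droplet bottleneck.* Let $s_0=(c_2/\kappa)^m$, where $c_2\le1/4$ is a small constant depending on $m$. Then $2\le s_0\le N/4$. Define

$$\Sigma=\sum_i\big(1-\operatorname{dist}(y^{(i)},\text{odd seats})/r_0\big)_+,\qquad \mathcal B=\{s_0\le\Sigma\le2s_0\}.$$

We have $|S|\le\Sigma\le|S|+j$. On $\mathcal B$, Lemma 5.3 therefore gives

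$$|S|\le(2s_0)^{1/m}j,\qquad j\ge j_0:=(s_0/2)^{1-1/m}.$$

For the seat of a vertex $v$, let $z_v$ be the integral over that seat of $\exp(-b(m+1)|y^{(1)}-v|^2-bc'\delta|\theta^{(1)}|^2)$. All $z_v$ lie in an interval $[ze^{-Cb\delta},z]$ with $z\ge cb^{-m/2}$. Also,

$$z_\infty:=\int_{\mathbb R^m}e^{-bc'\delta|\theta^{(1)}|^2}\mathrm dy^{(1)}\le CN(b\delta)^{-m/2}\le CN^2z .$$

The integral of $e^{-bU}$ over $\mathcal A$ equals $N!\,e^{-b\mathcal D_{\mathcal A}}\prod_{v\text{ even}}z_v$. By (6), its integral over the codebooks with a given $(P,S)$ is at most

$$N!\,e^{-b(\mathcal D_{\mathcal A}-2m\kappa|S|+c_1j)}\,z_\infty^{\,j}\prod_{v}z_v ,$$

where the product runs over the vertices carrying perfect codewords. For pairs occurring in $\mathcal B$, the ratio of the second integral to the first is at most

$$(CN^2)^j\exp\big(-b(c_1j-C\kappa|S|-C\delta j)\big)\le(CN^2e^{-c_1b/2})^j,$$

if $c_2$ and $\delta$ are small. Summing with Lemma 5.3, we find

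$$\frac{\pi(\mathcal B)}{\pi(\mathcal A)}\le\sum_{j\ge j_0}(CN^5e^{-c_1b/2})^j\le2e^{-c_1bj_0/4}\le2e^{-c\kappa^{-m}}.\tag{8}$$

*Step 4: conclusion.* The Lipschitz function $\chi=\min\{1,(\Sigma/s_0-1)_+\}$ equals $0$ on $\mathcal A$ and $1$ on $\mathcal G$. It satisfies $\mathcal E(\chi)\le CN\pi(\mathcal B)/(\beta\ell_0^2)\le C\pi(\mathcal B)$. By the spectral theorem, the stationary process satisfies

$$\mathbb P_\pi(Z_0\in\mathcal A,\ Z_t\in\mathcal G)\le\mathbb E_\pi\big[(\chi(Z_t)-\chi(Z_0))^2\big]\le2t\,\mathcal E(\chi).$$

With Step 2 and (8), this gives $\mathbb P(Z_t\in\mathcal G)\le\frac14+Cte^{-c(M\delta)^{-m}}$ for $t\ge t_1$. For small $c_*$, the right-hand side is at most $1/2$ when $t\le\exp(c_*\delta^{-m})$. ∎

### 5.3. The matching upper bound

Let Assumption 1 hold, and let $CN^{-1/m}\le\delta\le c$. Let $L$ be the least integer with $L\ge1/\delta$ and $L^m\log L\ge\log N$, and put $s=L^m$. By the choice of the constants, $L$ and $N/s$ are as large as we need. Moreover,

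$$N\le L^s\le N^C\exp\big(C\delta^{-m}\log(1/\delta)\big).$$

Let $Q'=[-1,2)^m$. For a constant $K_1$, define

$$\mathcal U=\{\theta:\ D(\theta)>D^*+K_1\eta N,\ \text{and at most }\delta N\text{ codewords lie outside }Q'\}.$$

**Proposition 5.4.** There are $K_1=K_1(m,\Lambda)$, an integer $J\le Cs^3$ and Borel maps $\gamma_0=\mathrm{id},\gamma_1,\dots,\gamma_J$ on $\mathcal U$ with the following properties.

(i) The codebook $\gamma_{k+1}(\theta)$ arises from $\gamma_k(\theta)$ by translating one codeword within $Q'$, by a vector from a fixed set of size $N^C$.

(ii) We have $u(\gamma_J(\theta))\le u(\theta)-\eta s$, and $u\le u(\theta)+C\eta s$ on the polygonal path through the $\gamma_k(\theta)$.

(iii) Each $\gamma_k$ is at most $L^{Cs}$-to-one.

**Lemma 5.5.** Suppose that, for some $\zeta,\mathsf A>0$ and all $f\in C_c^\infty$,

$$\int_{\mathcal U}f^2\,\mathrm d\pi\le\zeta\int f^2\,\mathrm d\pi+\mathsf A\,\mathcal E(f).\tag{9}$$

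Suppose also that $Z_0$ has a density $f_0$ with respect to $\pi$, with $\|f_0\|_{L^2(\pi)}\le e^{\mathsf K}$ and $\mathsf K\ge2$. Then $\mathbb P(Z_t\in\mathcal U)\le6\sqrt{\mathsf K\zeta}$ for all $t\ge\mathsf A\mathsf K/\zeta$.

**Lemma 5.6.** If $Z_0\in Q^N$, then for every $t$ and every set $I$ of indices,

$$\mathbb E\exp\Big(\frac{\beta\eta}4\sum_{i\in I}\operatorname{dist}(Z_t^{(i)},Q)^2\Big)\le e^{m|I|/2}.$$

*Proofs.* See Appendix A.3. ∎

***Proof of Theorem 3.2.*** Take $\beta=a\eta^{-1}\log L\le aN^5$, with a constant $a\ge64$. For $\theta\in\mathcal U$, the Cauchy–Schwarz inequality gives

$$f(\theta)^2\le2f(\gamma_J(\theta))^2+CJ\sum_{k<J}\int_0^1\big|\nabla f\big((1-r)\gamma_k(\theta)+r\gamma_{k+1}(\theta)\big)\big|^2\mathrm dr .$$

By (i) and (iii), each map of $\theta$ on the right is a piecewise translation of multiplicity at most $L^{Cs}$. Multiply by $e^{-\beta u(\theta)}$, integrate over $\mathcal U$, and use (ii) with $e^{\beta\eta s}=L^{as}$. This yields

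$$\int_{\mathcal U}f^2\,\mathrm d\pi\le L^{(C-a)s}\int f^2\,\mathrm d\pi+\beta L^{C(1+a)s}\mathcal E(f).$$

Fix $a\ge2C$. Then (9) holds with $\zeta=N^{-32}$ and $\mathsf A=L^{Cs}$.

We have $\int e^{-\beta u}\le1$, and $u\le2m$ on $Q^N$. Assumption 2 therefore allows $\mathsf K=N^2+2m\beta\le CN^5$. By Lemma 5.5, $\mathbb P(Z_t\in\mathcal U)\le N^{-8}$ for all $t\ge T:=L^{Cs}$.

Put $k=\lceil\delta N\rceil\ge N/L$. A codeword outside $Q'$ is at distance at least $1$ from $Q$. By Lemma 5.6 and a union bound, the probability that at least $k$ codewords lie outside $Q'$ is at most

$$(eL\cdot e^{m/2}L^{-a/4})^k\le L^{-8N/L}\le N^{-8},$$

where we used that $x^{-1}\log x$ decreases for $x\ge e$. Lemma 5.6 with $|I|=1$ also gives $\mathbb E|Z_t|^2\le CN$ and $\mathbb E[D(Z_t)^2]\le C$. Hence

$$\mathbb E[u(Z_t)]\le D^*+K_1\eta N+CN^{-4}+C\eta N\qquad(t\ge T).$$

Now (3) and Lemma 5.1 give (5). Finally, take $\lambda=(N(2+T)(\beta+\beta^{-1}))^{-C_0}$ and $n=\lceil T/\lambda\rceil\le T^C$. ∎

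***Proof of Corollary 3.3.*** Apply Theorem 3.1 with $K=C_1+1$, and Theorem 3.2. In the stated range, $\log N\le\delta^{-m}$. ∎

## Appendix A. Proof of auxiliary results

### A.1. Proof of auxiliary results in Section 5.1

***Proof of Lemma 5.1.*** Put $t=\lambda n$ and $\Xi=N(1+t)(\beta+\beta^{-1})$. Write $\lesssim$ for inequality up to a factor $\Xi^C$, and assume $\lambda\le1/\Xi$.

The map $\psi_\lambda$ preserves signs, and it satisfies $|\psi_\lambda(g)|\le|g|+1$ and $|\psi_\lambda(g)-g|\le\sqrt\lambda(1+g^2)$. At most $m$ coordinates of $G$ are non-zero. Each of them has the sign of the corresponding coordinate of $\theta$, unless the latter lies in $[0,1]$. Therefore

$$\langle\theta,H_\lambda\rangle\ge-C,\qquad|H_\lambda|\le C(1+|\theta|),\qquad|H_\lambda-H|\le C\sqrt\lambda(1+|\theta|^2).$$

It follows that $|\theta-\lambda H_\lambda|^2\le(1+C\lambda^2)|\theta|^2+C\lambda$. Since $n\lambda^2\le1$, iterating the second and fourth moments gives $\mathbb E|\theta_k^\lambda|^4\lesssim1$ for $k\le n$.

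The first two bounds also hold for $h$. By Itô's formula, each fixed moment of $Z_r$, $r\le t$, is $\lesssim1$. Also, $\mathbb E|Z_r-Z_{\underline r}|^4\lesssim\lambda^2$, where $\underline r=\lambda\lfloor r/\lambda\rfloor$.

We compare both processes with the Euler scheme with drift $h$. For fixed $\theta$, let $Y,Y'$ be independent copies of $H_\lambda(\theta,X)-h(\theta)$. The relative entropy of one step of the algorithm with respect to one Euler step is at most their Rényi divergence of order two. By a Gaussian integral and Hoeffding's lemma, this divergence is

$$\log\mathbb E\,e^{\lambda\beta\langle Y,Y'\rangle/2}\le\tfrac{\lambda\beta}2|\mathbb EY|^2+\tfrac{(\lambda\beta)^2}8\|Y\|_\infty^4\lesssim\lambda^2(1+|\theta|^4).$$

By the chain rule, the relative entropy over $n$ steps is $\lesssim\lambda$.

By Girsanov's theorem, the relative entropy of $Z$ with respect to the interpolated Euler scheme is at most

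$$\frac\beta4\int_0^t\mathbb E|h(Z_r)-h(Z_{\underline r})|^2\mathrm dr.\tag{10}$$

Suppose the codewords of $\theta$ are pairwise at least $\rho$ apart, with $\rho\le1$, and put $R=1+|\theta|+|\theta'|$. A point of $Q$ whose nearest codeword has different indices under $\theta$ and $\theta'$ lies within $CR|\theta-\theta'|/\rho$ of a bisector of $\theta$. Assumption 1 then gives

$$|h(\theta)-h(\theta')|\le CN^2R^2|\theta-\theta'|/\rho .$$

Next, let $\varphi$ be the even function with $\varphi(0)=0$ and $\varphi''=\mathbb 1_{[-\rho,\rho]}$, so that $|\varphi'|\le\rho$. Apply Itô's formula to $\varphi$ of the first coordinate of $Z^{(i)}-Z^{(l)}$. It shows that the expected time during which some two codewords are within $\rho$ is $\lesssim\rho$.

By Cauchy–Schwarz, (10) is $\lesssim\lambda\rho^{-2}+\rho^{1/2}$. Choose $\rho=\lambda^{2/5}$. By Pinsker's inequality, the total variation distance between $\theta_n^\lambda$ and $Z_t$ is $\lesssim\lambda^{1/10}$. The fourth moment bounds then give $|\mathbb E[u(\theta_n^\lambda)]-\mathbb E[u(Z_t)]|\lesssim\lambda^{1/20}$. This is at most $N^{-3}$ if $C_0$ is large. ∎

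### A.2. Proof of auxiliary results in Section 5.2

***Proof of Lemma 5.2.*** First consider the infinite graph with $\kappa=\varrho=0$, so that the balls are the edge midpoints. In the coordinates of $\mathbb R^{m+1}$, two distinct midpoints differ by a zero-sum vector that is integral or has exactly two half-integer coordinates. Their squared distance is therefore $1/2$ if the edges are adjacent, and at least $3/2$ otherwise.

Let $k_m$ bound the number of midpoints in a unit ball. Put $\alpha=1/(2k_m^2)$ and $R^2=\frac14+\alpha$, and define

$$\Phi_0(w)=\sum_p(R^2-|p-w|^2)_+=\max_F\sum_{p\in F}(R^2-|p-w|^2).$$

Here $p$ runs over the midpoints, and $F$ over the sets of midpoints within distance $1$ of $w$. Suppose $F$ has $k\ge1$ elements, centroid $\bar p$ and $\nu$ non-adjacent pairs. The identity $\sum_F|p-\bar p|^2=k^{-1}\sum_{\{p,p'\}}|p-p'|^2$ gives

$$\sum_{p\in F}(R^2-|p-w|^2)\le\tfrac14+k\alpha-\nu/k-k|w-\bar p|^2,$$

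with equality if $\nu=0$. If $\nu\ge1$, the right-hand side is below $1/4$. If $\nu=0$, the edges share a vertex, because the graph is bipartite.

So $\Phi_0$ attains its maximum $\frac14+(m+1)\alpha$ exactly at the vertices, and there the only maximizing $F$ consists of the $m+1$ incident edges. The incident midpoints are at squared distance $m/(4m+4)<R^2$ from the vertex. All other midpoints are at distance greater than $R$, since otherwise one of them could be added to $F$.

For small $\kappa,\varrho$, let $\Phi(w)$ be the sum, over the kept balls, of the average of $(R^2-|x-w|^2)_+$. Let $\sigma^2$ be the mean squared distance from a point of such a ball to its centre. Put

$$\mathcal D_{\mathcal A}=N\big(m(\tfrac12+\kappa)^2+(m+1)\sigma^2\big),\qquad \Phi_*=(m+1)R^2-\mathcal D_{\mathcal A}/N .$$

By periodicity and continuity, we can choose $r_0$, then $c_0>0$, and then $\varrho,\kappa_0$, so that the separation statements of the lemma hold together with the following.

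- If $w$ is in the seat of $v$, then $|x-w|^2\le R^2-c_0$ on the balls incident to $v$, and $|x-w|>R$ on all other balls.
- If $w$ is in no seat, then $\Phi(w)\le\Phi_*-c_0$. This includes points near a vertex with a missing edge.

Consequently, $\Phi(w)=\Phi_*-(m+1)|w-v|^2$ on the seat of an even vertex $v$. On an odd seat the same formula holds with the additional term $m(\frac12+\kappa)^2-m(\frac12-\kappa)^2=2m\kappa$.

Write $t_l=(R^2-|x-y^{(l)}|^2)_+$. For every $x$,

$$\min_l|x-y^{(l)}|^2\ge R^2-\sum_lt_l+\Big(\sum_lt_l-\max_lt_l\Big).$$

If $k\ge2$ codewords lie in the seats at the ends of an edge, the bracket is at least $c_0(k-1)\ge c_0k/2$ on the ball of that edge. Every imperfect codeword in a seat is counted at some such edge. Averaging over each ball and summing gives (6) with $c_1=c_0/4$, provided $2m\kappa_0\le c_0/4$. On $\mathcal A$, each ball is served by the codeword at its even end, so equality holds.

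Finally, place codewords at the odd vertices with index in $V$. All but $O(N^{1-1/m})$ kept edges have a codeword at their odd end, and each remaining edge costs $O(1)$. This gives the bound on $\min\mathcal D$. ∎

***Proof of Lemma 5.3.*** The even neighbours of $S$ have index set $\Gamma=\bigcup_{i=0}^m(S-e_i)$, and $S\subset\Gamma\subset V\setminus P$. Hence $|\Gamma\setminus S|\le j$. Each maximal run of $S$ in direction $e_i$ yields a distinct point of $(S-e_i)\setminus S$, so there are at most $j$ runs in each direction.

Every coordinate hyperplane projection of $S$ thus has at most $j$ points. For $S\neq\emptyset$, the Loomis–Whitney inequality gives $|S|^{m-1}\le j^m$.

The set $S$ is determined by the endpoints of its runs in direction $e_1$, which gives at most $(N+1)^{2j}$ choices. The set $P$ is $V\setminus S$ with $j$ points removed, which gives at most $N^j$ choices. ∎

### A.3. Proof of auxiliary results in Section 5.3

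**Lemma A.1.** Let $N\ge4$, and let at least $N/2$ codewords lie in $Q'$. Then there is a set of at least $N/8$ of them such that deleting any subset $W$ of it raises $D$ by at most $C\tau|W|$.

*Proof.* Let $c(x)$ be the codeword nearest to $x\in Q$. Cover $[-1,3]^m$ by at most $N/4$ cubes of diameter $CN^{-1/m}$. For each cube containing a point $x+c(x)$ with $c(x)\in Q'$, select one such $x_0$ and mark the codeword $c_0=c(x_0)$. If $c=c(x)$ and $x+c$ lies in the same cube, then $|x_0-c|\ge|x_0-c_0|$ gives

$$|x-c_0|^2-|x-c|^2\le2\langle x-x_0,c-c_0\rangle\le\tfrac12|x+c-x_0-c_0|^2\le CN^{-2/m}.$$

Deleting unmarked codewords of $Q'$ therefore costs at most $CN^{-2/m}$ times the mass they serve. At least $N/4$ codewords of $Q'$ are unmarked, and fewer than $N/8$ serve mass above $8/N$. ∎

**Lemma A.2.** Let $2\le s\le n$ and $\Delta>0$. Give each element of $[n]=\{1,\dots,n\}$ a sign $\pm1$ and a real gain, and let $g(A)$ be the total gain of $A\subset[n]$. Call $A$ *balanced* if its signs sum to zero. Suppose that $[n]$ is balanced and $g([n])\ge\Delta n/s$. Then there are balanced sets $\emptyset=A_0,\dots,A_p=S$, with $p\le64s^2$, such that:

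- $|S|\le8s$ and $g(S)\ge\Delta$;
- each $A_k$ is contained in $S$, is a union of at most $10$ intervals, and has $g(A_k)\ge-\Delta$;
- consecutive sets differ in at most two elements.

*Proof.* Let $S$ be any non-empty balanced set. Regard its elements, in order, as the edges of a cycle. The partial sums of the signs define a height on the vertices of the cycle. A highest vertex $a$ and a lowest vertex $a'$ cut the cycle into two paths.

Form a graph on the pairs of vertices of equal height, one from each path, by joining two pairs if both entries differ by one step. If the entries have $u_1,u_2$ higher neighbours and $d_1,d_2$ lower neighbours in their paths, the degree of the pair is $u_1u_2+d_1d_2$. This is odd only at $(a,a)$ and $(a',a')$, so these two pairs are connected. Associate with each pair the arc through $a$ between its entries. We obtain a chain of balanced arcs from $\emptyset$ to $S$, with at most $|S|^2$ steps, each changing two elements.

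Let $\|A\|$ be $|A|/s$ plus the number of maximal intervals of $A$. Each arc satisfies $\|A\|+\|S\setminus A\|\le\|S\|+2$, and $\|A\|$ changes by at most $3$ per step. The first arc with $\|A\|\ge\|S\|/2$ therefore splits $S$ into two balanced parts, each with $\|\cdot\|\le\|S\|/2+3$.

Start from $[n]$ and split $\lfloor\log_2(n/s)\rfloor$ times, always keeping the part with larger gain. The result is a balanced set with $\|S\|\le8$ and $g(S)\ge\Delta$. Among all such sets take one of least cardinality, together with its chain of arcs.

Suppose some arc $A$ had $g(A)<-\Delta$. Then $S\setminus A$ would have fewer elements than $S$, gain above $2\Delta$, and $\|S\setminus A\|\le10$. Splitting it once would contradict minimality. ∎

***Proof of Proposition 5.4.*** *Step 1: grid and spare codewords.* Let $\ell=(L\lfloor N^{1/m}/L\rfloor)^{-1}$, which lies in $[N^{-1/m},2N^{-1/m}]$. Partition $Q'$ into half-open cubes at three nested scales: *blocks* of side $L\ell$, *cells* of side $\ell$, and *pixels* of side $\ell/L^2$. Order the cells block by block, and lexicographically within each block.

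Let $w=C_wL^{m-1}$, with an integer $C_w$ depending only on $m$, fixed in Step 4. There are at most $3^mN/s$ blocks and $L$ is large. By Lemma A.1, some block contains a set $W$ of $w$ codewords whose deletion costs at most $C\tau w\le C\eta s$.

Let $\mathcal C$ consist of the other codewords, and let $N'\ge N-2\delta N$ be the number of them in $Q'$. Lemma A.1, applied to a minimizer of $D$, gives a codebook $\mathcal O\subset Q$ of $N'$ points with $D(\mathcal O)\le D^*+C\eta N$. Write $d_{\mathcal C}$ and $d_{\mathcal O}$ for the distances to these codebooks.

*Step 2: a local exchange.* Go through the cells in order. For each cell $q$, list the following items:

- two auxiliary items with signs $+1$ and $-1$, the first with gain $\int_q(d_{\mathcal C}^2-d_{\mathcal O}^2)\,\mathrm d\mu$;
- the points of $\mathcal O$ in $q$, with sign $+1$;
- the points of $\mathcal C$ in $q$, with sign $-1$.

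All other gains are zero. The list is balanced, its length is between $s$ and $CN$, and its total gain is at least $(K_1-C)\eta N$. Apply Lemma A.2 with $\Delta=K_2\eta s$. The constant $K_2$ can be made arbitrarily large by the choice of $K_1$. Call the codewords of $W\cup(\mathcal C\cap S)$ *movable*, and all others *frozen*. At most $9s$ are movable.

For $A=A_k$, give each cell a type. It is *new* if all its items lie in $A$, *old* if all lie in $S\setminus A$, *outer* if none lies in $S$, and *mixed* otherwise. An *interface cell* is one that is mixed or touches a cell of another type. A *wall cell* is one within distance $\sqrt m\,\ell$ of an interface cell.

There are at most $8s$ non-outer cells, and they lie in $O(1)$ blocks. There are $O(1)$ mixed cells, and the type changes $O(1)$ times along the ordering. Touching cells of one block are at most $mL^{m-1}$ apart in the ordering. Hence there are $O(L^{m-1})$ wall cells, with a constant depending only on $m$.

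We now list the positions that must be occupied, called the *posts* of $A$. There is one post for each of the following:

- each point of $\mathcal O$ in a new cell, located at the pixel of that point;
- each point of $\mathcal C$ in an old cell, located at the pixel of that point;
- each wall cell with no frozen codeword, located at the first pixel of that cell.

No cell containing a post contains a frozen codeword.

*Step 3: the energy when the posts are occupied.* Suppose that the frozen codewords are in place and that the pixel of each post of $A$ contains a codeword. Let $d$ be the distance to this codebook. Every wall cell contains a codeword, so $d^2\le m\ell^2$ there.

Let $x$ lie in a non-wall cell, and let $p\in Q'$ lie in a cell of another type. The segment from $x$ to $p$ meets the closure of an interface cell at a point $z$ with $|x-z|>\sqrt m\,\ell$. The point of the segment at distance $\sqrt m\,\ell$ before $z$ lies in a wall cell, and hence within $\sqrt m\,\ell$ of a codeword. Therefore

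$$d(x)\le|x-p|.\tag{11}$$

Take for $p$ the nearest point of $\mathcal C$ or of $\mathcal O$, if it lies in a cell of another type. On non-wall cells, we obtain:

- $d\le d_{\mathcal C}$ on outer cells;
- $d\le d_{\mathcal C}+\sqrt m\,\ell/L^2$ on old cells;
- $d\le d_{\mathcal O}+\sqrt m\,\ell/L^2$ on new cells.

Every cube of $(9L)^m$ cells contains an outer cell, so (11) also gives $d\le CL\ell$ in the last two cases. The error in $d^2$ on those cells is thus at most $C\ell^2/L$.

Each cell has mass at most $\Lambda\ell^m$, and all mixed cells are wall cells. Summing over the cells shows that the distortion is at most

$$D(\mathcal C)-g(A)+C\ell^{m+2}(L^{m-1}+s/L)\le D(\theta)-g(A)+C\eta s.\tag{12}$$

The constant in (12) does not depend on $K_2$.

*Step 4: the path.* The set $A_k$ is balanced and separates at most $20$ pairs of auxiliary items. Hence $|\mathcal O\cap A_k|\le|\mathcal C\cap A_k|+20$. The number of posts belonging to $A_k$ or $A_{k+1}$ is therefore at most

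$$|\mathcal C\cap S|+22+O(L^{m-1})\le|\mathcal C\cap S|+w .$$

This fixes $C_w$. The right-hand side is the number of movable codewords.

We assign distinct movable codewords to distinct posts. The old posts of $A_0$ are held by their own codewords. Fill its wall posts from $W$, one at a time, while $\mathcal C$ stays at rest. To pass from $A_k$ to $A_{k+1}$, fill the missing posts one at a time, using codewords not assigned to a post of either set. Each move is a translation by a vector of $(\ell/L^2)\mathbb Z^m$. After padding with zero moves, this gives (i) with $J\le Cs^3$.

In the first stage the distortion is at most $D(\mathcal C)$. At every later moment, all posts of some $A_k$ are held by resting codewords, so (12) applies. The regularizer rises by at most $C\eta s$. Since $g(A_k)\ge-\Delta$ and $g(S)\ge\Delta$, a large $K_2$ gives (ii).

*Step 5: multiplicity.* Let $\mathcal R$ be the union of the cells containing a post of some $A_k$. It contains every codeword that has moved, and no frozen one. To recover $\theta$ from $\gamma_k(\theta)$, it suffices to specify:

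- the non-outer cells, which form at most $10$ intervals, and the block of $W$ ($N^C$ choices);
- the set $\mathcal R$, which lies within $C\ell$ of the non-outer cells ($2^{Cs}$ choices);
- the original pixel of each of the at most $9s$ codewords now in $\mathcal R$ (at most $9sL^{2m}$ choices each).

Since $N\le L^s$, this proves (iii). Finally, let $\mathcal O$ depend only on $N'$, and make every other choice the first admissible one in a fixed finite list. The maps $\gamma_k$ are then Borel. ∎

***Proof of Lemma 5.5.*** Put $p(t)=\mathbb P(Z_t\in\mathcal U)$. By (9), the self-adjoint operator $\mathcal L+\mathbb 1_{\mathcal U}/\mathsf A$ is bounded above by $\zeta/\mathsf A$. The Feynman–Kac formula gives

$$\mathbb E\exp\Big(\mathsf A^{-1}\int_0^{2t}\mathbb 1_{\mathcal U}(Z_r)\,\mathrm dr\Big)\le e^{\mathsf K+2t\zeta/\mathsf A}.$$

By Jensen's inequality, $\int_0^{2t}p\le\mathsf A\mathsf K+2t\zeta\le3t\zeta$.

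The function $p(z)=\int_{\mathcal U}e^{z\mathcal L}f_0\,\mathrm d\pi$ is holomorphic for $\operatorname{Re}z>0$ and continuous up to the boundary. It is bounded by $e^{\mathsf K}$ there, and by $1$ on the positive axis. The three lines theorem in the variable $\log z$ gives $|p(z)|\le e^{\mathsf K\vartheta}$, where $\vartheta$ is $|\arg z|$ divided by a right angle. Since $\vartheta\le\sin|\arg z|$, we have $|p|\le e$ on the disc $|z-r|\le r/\mathsf K$. Cauchy's estimate then gives $|p'(r)|\le e\mathsf K/r$.

It follows that $p\ge p(t)/2$ on $[t,\,t+tp(t)/(2e\mathsf K)]$. Hence $tp(t)^2/(4e\mathsf K)\le3t\zeta$, which proves the claim. ∎

***Proof of Lemma 5.6.*** Let $\Psi=\sum_{i\in I}\operatorname{dist}(\theta^{(i)},Q)^2$. It has a Lipschitz gradient, with $|\nabla\Psi|^2=4\Psi$ and $\Delta\Psi\le2m|I|$ almost everywhere. Since $Q$ is convex and contains both $X$ and $0$, we have $\langle\nabla\Psi,h\rangle\ge2\eta\Psi$. For $\phi=e^{\beta\eta\Psi/4}$, this gives

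$$\mathcal L\phi\le\eta\phi\,(m|I|/2-\log\phi)\le\eta(e^{m|I|/2}-\phi).$$

As $\phi(Z_0)=1$, Itô's formula, localization and Fatou's lemma give the claim. ∎
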